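# WORST-CASE RISK OF THE HUBERIZED LASSO ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the number of predictors \(p\) is fixed and the Gram matrix converges, the asymptotic variance of the Huberized LASSO stays bounded as outliers grow. We show that on other designs its advantage over least squares can reverse by an unbounded factor. For every large \(p\) and every \(n\ge 2p\), we construct an orthogonal design and a symmetric Gaussian mixture with rare, large outliers. For a fixed Huber threshold and a suitable coefficient vector, the prediction risk is then at least of order \(\log^2p\) times that of least squares. This holds for every shrinkage parameter, with or without adaptive weights. The order is exact. If \(n=O(p)\), the estimator with zero shrinkage loses at most a factor \(O(\log^2p)\) for every design, threshold and symmetric error law of finite variance. For the Gaussian mixtures with outlier probability at most one half, the same bound holds for all \(n\) in the limit of large outliers.

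**Index Terms—** Huberized LASSO, robust regression, worst-case design, relative efficiency, lower bound.

## 1. INTRODUCTION

Our setting is the linear model
\[
y=X\beta+e, \tag{1}
\]
with an \(n\times p\) design matrix \(X\) and independent, identically distributed (i.i.d.) errors of mean zero and variance \(\sigma^2\). On every design of rank \(p\), the least squares estimator \(\hat\beta^{LS}\) has prediction risk \(E\|X(\hat\beta^{LS}-\beta)\|_2^2=\sigma^2p\).

The Huberized LASSO replaces the squared loss of the LASSO [1] by the Huber loss. After rescaling the criterion, it is
\[
\hat\beta\in\arg\min_{\beta'\in\mathbb R^p}\ \sum_{i=1}^n\rho\big(y_i-(X\beta')_i\big)+\lambda\sum_{j=1}^p w_j|\beta'_j|, \tag{2}
\]
where
\[
\rho(r)=\begin{cases}r^2/(2\delta),&|r|\le\delta,\\ |r|-\delta/2,&|r|>\delta.\end{cases}
\]
The threshold \(\delta>0\) controls robustness and \(\lambda\ge0\) controls shrinkage. The weights are \(w_j=|\hat\beta^{LS}_j|^{-\gamma}\). Taking \(\gamma=0\) gives the plain estimator, and \(\gamma>0\) gives the adaptive one, modelled on [2].

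Chen, Wang and McKeown [3] derived the limit laws of both versions for fixed \(p\), a convergent Gram matrix and symmetric errors. In their limit, \(\sigma^2\) is replaced by \(E\min(e_1^2,\delta^2)/P(|e_1|\le\delta)^2\), which stays bounded however far the outliers move. We ask what remains of this comparison when the design assumption is removed. Bounded risk cannot remain, since a design may force some observations to be interpolated. One might still expect the robust estimator to be within a constant factor of least squares.

Guarantees of this kind are classical in the location model with symmetric unimodal errors [4]. For Gaussian designs with \(p\) proportional to \(n\), the limiting risk was characterized in [5], and [6] found the contamination level at which Huber's worst-case variance becomes infinite. For fixed designs, [7] bounds the error when the column span contains no nearly sparse vector. Without such a condition, [8] shows that every estimator can have arbitrarily large error, but that bound applies to least squares too and does not separate the two methods. The bounds for quantile regression in [9] avoid spreadness by measuring error with \(\sum_i\min(v_i^2,|v_i|)\), which discounts large coordinates. An example in [10] has least squares outperforming least absolute deviations, using heteroscedastic errors. To our knowledge, the worst case over designs for squared error and i.i.d. symmetric noise has not been determined. For the absolute loss, comparing the \(\ell_1\) and \(\ell_2\) norms bounds the risk ratio only by \(O(p)\) when \(n\) is proportional to \(p\).

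We prove that the worst ratio in this regime has order \(\log^2p\), and that it is attained in the family of three-component Gaussian mixtures from which [3] takes its first simulation. Section 2 states the results. Section 3 constructs the example, and Section 4 proves the upper bounds.

Throughout, \(c\) and \(C\) are positive absolute constants that may change between lines. We write \(t_\pm=\max(\pm t,0)\), set \(\operatorname{sgn}0=0\), and let \(\mathbf 1\) be the all-ones vector. An *\(\ell_1\) fit* of a vector \(\zeta\) in a subspace \(U\) is any minimizer of \(\|\zeta-u\|_1\) over \(u\in U\). All results hold for every measurable choice of minimizer in (2).

## 2. WORST-CASE BEHAVIOR OF THE HUBERIZED LASSO ESTIMATOR

### 2.1. Lower bound

We work under two conditions.

1. (Design) \(X\) is non-stochastic and has rank \(p\).
2. (Errors) The \(e_i\) are i.i.d. and symmetric about zero, with \(0<\sigma^2<\infty\).

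The example uses the error law
\[
F_{\varepsilon,\mu}=\tfrac{\varepsilon}{2}N(-\mu,1)+(1-\varepsilon)N(0,1)+\tfrac{\varepsilon}{2}N(\mu,1),\qquad \sigma^2=1+\varepsilon\mu^2. \tag{3}
\]
The simulation in [3] has \(\varepsilon=1/2\) and \(\mu=5\).

**Theorem 2.1.** *There are absolute constants \(c>0\) and \(p_0\) with the following property. For every \(p\ge p_0\) and \(n\ge2p\), there exist \(X\) with \(X^TX=nI_p\) and \(\varepsilon\in(0,1/2]\) such that, for errors \(F_{\varepsilon,\mu}\), coefficients \(\beta=\mu^2\mathbf 1\), and any fixed \(\delta>0\) and \(\gamma\ge0\),*
\[
\liminf_{\mu\to\infty}P\Big(\|X(\hat\beta-\beta)\|_2^2\ge c\,\sigma^2p\log^2p\ \text{ for all }\lambda\ge0\text{ and all minimizers }\hat\beta\Big)\ge0.9 .
\]

**Remark 1.** The bound is simultaneous in \(\lambda\), so no tuning rule for \(\lambda\) avoids it. For \(n=2p\) we have \(E\|y-X\beta\|_2^2=2\sigma^2p\). The robust fit is therefore farther from \(X\beta\) than the raw data are, by a factor of order \(\log p\). Null predictors can be appended on separate rows, because (2) then splits into two problems. The example thus also occurs in sparse models, with \(p\) counting the active predictors.

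### 2.2. Matching upper bounds

The first upper bound needs no density, no unimodality and no relation between \(\delta\) and \(\sigma\).

**Theorem 2.2.** *Under conditions 1 and 2, for \(n\ge2\), any \(\beta\), any \(\delta>0\) and \(\lambda=0\),*
\[
E\|X(\hat\beta-\beta)\|_2^2\le C\sigma^2n\log^2n .
\]

For an error law \(F\), define the risk ratio of the best-tuned estimator by
\[
R(X,F,\delta)=\inf_{\lambda\ge0}\ \sup_\beta\ \frac{E\|X(\hat\beta-\beta)\|_2^2}{\sigma^2p}.
\]
For the ordinary LASSO the corresponding ratio is at most one. Theorems 2.1 and 2.2 give the following.

**Corollary 2.3.** *Fix \(K\ge2\) and \(\gamma\ge0\). If \(p\ge p_0\) and \(2p\le n\le Kp\), then for every \(\delta>0\),*
\[
c\log^2p\ \le\ \sup_{X,F}R(X,F,\delta)\ \le\ C_K\log^2p ,
\]
*where the supremum is over all designs and laws satisfying conditions 1 and 2, and \(C_K\) depends only on \(K\).*

**Remark 2.** Under symmetry alone, some restriction on \(n/p\) is necessary. In the location model with errors \(\pm1\), odd \(n\), \(\delta\le1/2\) and \(\lambda=0\), the squared prediction error is at least \(n/4\). For the mixtures (3) with large outliers, the restriction can be dropped.

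**Theorem 2.4.** *Let \(X\) have rank \(p\ge2\), with \(n\) arbitrary. For errors \(F_{\varepsilon,\mu}\) with \(0<\varepsilon\le1/2\), fixed \(\delta>0\) and \(\lambda=0\),*
\[
\limsup_{\mu\to\infty}\ \sup_\beta\ \frac{E\|X(\hat\beta-\beta)\|_2^2}{\sigma^2p}\le C\log^2p .
\]

## 3. THE EXAMPLE

This section proves Theorem 2.1. Write the errors as \(e=\mu\zeta+\eta\), where \(\eta\) is standard normal and \(\zeta\) is independent of \(\eta\). The entries of \(\zeta\) are i.i.d., equal to \(1\) and \(-1\) with probability \(\varepsilon/2\) each, and zero otherwise. We say that \(\zeta\) has *rate* \(\varepsilon\). Section 3.5 reduces the theorem to a statement about \(\ell_1\) fits of \(\zeta\).

The design makes the \(\ell_1\) fit carry out a computation. It reads the signs of \(N\) block sums of \(\zeta\), computes a label at each node of a tree, and puts a large fitted value in the row indexed by that label. There are about \(\log p\) levels, and each contributes squared norm of order \(N\log p\). Least squares has risk of order \(N\).

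Two ideas are borrowed: representing a linear program through a nonnegative factorization of its slacks [11], and using consistent local marginals as its variables [12].

### 3.1. Trees and labels

Let \(p\) be large, and set
\[
d=\lfloor(\log p)/6\rfloor,\qquad J=\lfloor d/1000\rfloor,\qquad N=d^24^J .
\]
Take the complete 4-ary tree of height \(J\), with leaves at height \(0\). Split the coordinates of \(x\in\{0,\pm1\}^N\) into *cells* of size \(d\), one for each leaf and each *lane* \(\ell\in\{1,\dots,d\}\). For a node \(b\) of height \(h\), let \(S_{b\ell}(x)\) be the sum of the \(d4^h\) coordinates in lane \(\ell\) below \(b\).

For an internal node \(b\) of height \(h\), let \(Y_{b\ell}(x)\in\mathbb Z^4\) list the sums at its four children. Put
\[
\theta_b=\sqrt{d4^{h-1}}/40,\qquad t_b=d\theta_b/16 .
\]
The *pattern* \(q_b(Y)\in\{0,\pm1\}^4\) of \(Y\in\mathbb R^4\) has entries \(\operatorname{sgn}(Y_k)1(|Y_k|\ge\theta_b)\). The *label* at \(b\) is
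\[
Q_b(x)=\big(q_b(Y_{b\ell}(x))\big)_{\ell\le d}.
\]
Lane \(\ell\) is *mixed* at \(b\) if \(Y_{b\ell}(x)\) has one entry at least \(2\theta_b\) and another at most \(-2\theta_b\).

Let \(\mathcal X\) be the set of \(x\) such that \(|S_{b\ell}(x)|\le d2^h\) for every node and lane, and at least \(3d/4\) lanes are mixed at every internal node. Then \(\mathcal X=-\mathcal X\), and all labels on \(\mathcal X\) are nonzero.

We use three kinds of statistics \(f\) on \(\mathcal X\). Each is an odd function of \(x\) and has a weight \(m_f\).

| Statistic \(f\) | Weight \(m_f\) |
|---|---|
| restriction of \(x\) to a cell | \(2d\) |
| \(Y_{b\ell}\), with \(b\) of height \(h\) | \(d2^h\) |
| \(Q_b\) | \(d\theta_b\) |

The cell weights sum to \(2N\). The other two kinds sum to at most \(N\) and \(N/80\), respectively. Hence
\[
2N\le\sum_fm_f\le4N,\qquad \sum_bt_b<N,\qquad \sum_bt_b^2=\frac{JdN}{1280^2}, \tag{4}
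\]
where sums over \(b\) run over internal nodes.

### 3.2. A nonnegative decomposition

**Lemma 3.1.** *For each \(x^*\in\mathcal X\), there are odd functions \(s_b\) from labels to \(\{0,\pm1\}\), with \(s_b(Q_b(x^*))=1\), and functions \(\varphi_f:f(\mathcal X)\to[0,m_f]\), such that*
\[
g(x)=\tfrac12\|x\|_1-\langle x^*,x\rangle+\sum_bt_bs_b(Q_b(x))
\]
*satisfies*
\[
g(x)-g(x^*)=\sum_f\varphi_f(f(x)),\qquad x\in\mathcal X. \tag{5}
\]
*If \(f\) is a cell statistic, \(\varphi_f\) vanishes only at \(f(x^*)\).*

*Proof.* A star denotes evaluation at \(x^*\). For \(Y\in\mathbb R^4\), define
\[
\kappa(Y)=\|Y\|_1-\Big|\sum_kY_k\Big|=2\min(\|Y_+\|_1,\|Y_-\|_1).
\]
Call a pattern \(\pi\) *blocked* at \((b,\ell)\) if \(\kappa(Y-Y^*_{b\ell})\ge2\theta_b\) for every \(Y\) with \(q_b(Y)=\pi\). Let \(k_b(Q)\) count the lanes in which the label \(Q\) has a blocked pattern. We claim that
\[
k_b(Q)+k_b(-Q)\ge d/2\qquad\text{for }Q=Q_b(x),\ x\in\mathcal X. \tag{6}
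\]

At least \(d/2\) lanes are mixed at \(b\) for both \(x\) and \(x^*\). In such a lane, the pattern \(\pi\) of \(x\) contains both \(1\) and \(-1\). Suppose neither \(\pi\) nor \(-\pi\) is blocked. Then there are \(Y'\) and \(Y''\) with patterns \(\pi\) and \(-\pi\), each of which is either *low* (coordinatewise below \(Y^*_{b\ell}+\theta_b\)) or *high* (coordinatewise above \(Y^*_{b\ell}-\theta_b\)), with strict inequalities.

- If both are low, both patterns equal \(-1\) at a coordinate where \(Y^*_{b\ell}\le-2\theta_b\). This is impossible for opposite patterns.
- If both are high, the same contradiction arises where \(Y^*_{b\ell}\ge2\theta_b\).
- Otherwise, the low vector minus the high vector is below \(2\theta_b\) in every coordinate. But the difference is at least \(2\theta_b\) where the low vector has pattern \(1\).

This proves (6).

Set \(s_b(Q)=\operatorname{sgn}(k_b(-Q)-k_b(Q))\), which is odd. Since \(k_b(Q_b^*)=0\), (6) gives \(s_b(Q_b^*)=1\). For the cell of leaf \(b\) and lane \(\ell\), write \(x_{b\ell}\) for the restriction of \(x\). For the three kinds of statistics, define \(\varphi_f\) respectively as
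\[
\tfrac12\|x_{b\ell}-x^*_{b\ell}\|_2^2-\tfrac14|S_{b\ell}-S^*_{b\ell}|,
\]
\[
\tfrac14\kappa(Y_{b\ell}-Y^*_{b\ell})-\tfrac{\theta_b}{2}1\big(q_b(Y_{b\ell})\text{ is blocked}\big)+\tfrac14|S_{b\ell}-S^*_{b\ell}|\,1(b\text{ is the root}),
\]
\[
\tfrac{\theta_b}{2}k_b(Q_b)-t_b\big(1-s_b(Q_b)\big).
\]

The first lies in \([0,2d]\) and is positive unless \(x_{b\ell}=x^*_{b\ell}\), because the coordinates are integers. The second is nonnegative by the definition of blocking, and is at most \(\|Y_{b\ell}-Y^*_{b\ell}\|_1/4\le d2^h\). The third is at most \(d\theta_b/2\). It is nonnegative because \(s_b(Q_b)<1\) implies \(k_b(Q_b)\ge d/4\) by (6), and then \(\theta_bk_b(Q_b)/2\ge2t_b\).

Now add all three kinds. The blocking terms cancel. The terms involving \(\kappa\) and \(|S-S^*|\) telescope to zero in each lane. What remains is
\[
\tfrac12\|x-x^*\|_2^2-\sum_bt_b\big(1-s_b(Q_b(x))\big),
\]
which equals \(g(x)-g(x^*)\) because \(x_j^2=|x_j|\). ∎

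### 3.3. The design

Put \(B=\lfloor p/(3N)\rfloor\), \(\varepsilon=1/B\) and \(Z=6N\). For large \(p\) we have \(\varepsilon p\le4N\).

Given signed measures \(\nu_1,\dots,\nu_N\) on \(\mathcal X\), write \(\bar\nu=Z^{-1}\sum_i\nu_i\). Consider vectors with four groups of coordinates, which will be the rows of the design.

**(a)** There are \(N\) blocks of \(B\) rows. The entries of block \(i\) are arbitrary subject to summing to \(\nu_i(\mathcal X)\).

**(b)** There are \(N\) more blocks of \(B\) rows. The entries of block \(j\) are arbitrary subject to summing to \(\int x_j\,d\bar\nu\).

**(c)** For each \(i\), each statistic \(f\) and each \(\alpha\in f(\mathcal X)\), one row has entry
\[
Z^{-1}\big(m_f+c_f(\alpha)\big)\,\nu_i(f=\alpha).
\]
Here \(c_f(\alpha)=\|\alpha\|_1/2\) for cell statistics and \(c_f=0\) otherwise.

**(d)** For each internal node \(b\) and each pair \(\pm Q\) in \(Q_b(\mathcal X)\), with a fixed representative \(Q\), one row has entry
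\[
t_b\big[\bar\nu(Q_b=Q)-\bar\nu(Q_b=-Q)\big].
\]

As the measures and free entries vary, these vectors form a linear space \(U_0\subset\mathbb R^{n_0}\). The number of rows in (c) and (d) is at most
\[
(N+1)4^J\big[d3^d+d(2d2^J+1)^4+81^d\big]\le\exp(5d)
\]
for large \(p\). Since \(p\ge\exp(6d)\), this number is \(o(B)\), and \(n_0<p\).

Append \(p-\dim U_0\ge1\) unconstrained coordinates, and then zero coordinates, to obtain a \(p\)-dimensional space \(U\subset\mathbb R^n\). This is possible because \(n\ge2p\). Let \(u_\circ\in U\) be the unit vector of one unconstrained coordinate. Choose the columns of \(X\) to be an orthogonal basis of \(U\), scaled and rotated so that
\[
X^TX=nI_p,\qquad X\mathbf 1=\sqrt{np}\,u_\circ . \tag{7}
\]

### 3.4. Every \(\ell_1\) fit is large

Let \(r_i\) and \(z_j\) be the sums of \(\zeta\) over the blocks in (a) and (b), respectively. Put \(x^*_j=\operatorname{sgn}z_j\). Let \(\mathcal E\) be the event that

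- \(\zeta\) vanishes on all rows in (c) and (d);
- \(N/4\le\sum_i|r_i|\le2N\);
- \(x^*\in\mathcal X\).

**Lemma 3.2.** *\(P(\mathcal E)\to1\) as \(p\to\infty\).*

*Proof.* The first requirement fails with probability \(o(B)\varepsilon=o(1)\). A block contains exactly one nonzero entry with probability \((1-1/B)^{B-1}>1/3\), and \(Er_i^2=1\). Thus \(1/3\le E|r_i|\le1\), and Chebyshev's inequality gives the second requirement.

The \(x_j^*\) are i.i.d. and symmetric, with variance at least \(1/3\). Hoeffding's inequality gives
\[
P\big(|S_{b\ell}(x^*)|>d2^h\big)\le2\exp(-d/2).
\]
Each entry of \(Y_{b\ell}(x^*)\) is a sum of at least \(d\) terms, and \(2\theta_b\) is at most \(\sqrt3/20\) times its standard deviation. By the Berry–Esseen theorem, the entry is at least \(2\theta_b\) with probability at least \(0.45\) for large \(d\).

A lane is therefore mixed with probability at least \(1-2(0.55)^4>0.81\). The lanes are independent, so fewer than \(3d/4\) are mixed at a given node with probability at most \(\exp(-0.0072d)\). There are at most \(2\cdot4^J\le2\exp(0.0014d)\) nodes, and a union bound finishes the proof. ∎

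**Lemma 3.3.** *On \(\mathcal E\), every \(\ell_1\) fit \(u\in U_0\) of the first \(n_0\) coordinates of \(\zeta\) satisfies \(\|u\|_2^2\ge c_1\varepsilon p\log^2p\), for an absolute constant \(c_1>0\).*

*Proof.* Restrict \(\zeta\) to these coordinates. Let \(u\in U_0\) arise from measures \(\nu_i\), and put \(\omega_i=\nu_i(\mathcal X)\). Define \(\nu_i'=\nu_i\) if \(\omega_i\ge0\), and \(\nu_i'(A)=-\nu_i(-A)\) otherwise. Then \(\nu_i'(\mathcal X)=|\omega_i|\). This replacement preserves the block sums in (b), the entries in (d), and the sum of the absolute entries in (c).

We bound the contribution of each group to \(\|\zeta-u\|_1\) from below. Block \(i\) of (a) contributes at least \(|r_i-\omega_i|\). Block \(j\) of (b) contributes at least \(|z_j|-x_j^*\int x_j\,d\bar\nu\). The terms \(c_f\) in (c) contribute at least \(Z^{-1}\sum_i\int\frac12\|x\|_1\,d\nu_i'\). Since \(s_b\) is odd and bounded by one, (d) contributes at least \(\sum_bt_b\int s_b(Q_b)\,d\bar\nu\). Altogether,
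\[
\|\zeta-u\|_1\ge\|z\|_1+\sum_i\Big(|r_i-\omega_i|+Z^{-1}\Psi(\nu_i')\Big), \tag{8}
\]
where
\[
\Psi(\nu)=\int g\,d\nu+\sum_{f,\alpha}m_f|\nu(f=\alpha)| .
\]

Put \(H=g(x^*)+\sum_fm_f\). As \(g(x^*)=\sum_bt_b-\frac12\|x^*\|_1\), (4) gives \(0<H<Z\). By (5),
\[
\Psi(\nu)=H\nu(\mathcal X)+\sum_{f,\alpha}\Big[\varphi_f(\alpha)\,\big(\nu(f=\alpha)\big)_++\big(2m_f-\varphi_f(\alpha)\big)\big(\nu(f=\alpha)\big)_-\Big]. \tag{9}
\]
Every term in the last sum is nonnegative. With \(\Lambda=Z^{-1}\sum_i|r_i|\in[1/24,1/3]\), we obtain
\[
\|\zeta-u\|_1\ge\|z\|_1+\sum_i\Big(|r_i-\omega_i|+\frac HZ|\omega_i|\Big)\ge\|z\|_1+H\Lambda. \tag{10}
\]

This bound is attained. Let \(\nu_i\) put mass \(r_i\) at \(\operatorname{sgn}(r_i)x^*\), with \(\nu_i=0\) if \(r_i=0\). The blocks in (a) can then be fitted exactly. Since \(z_j\) is an integer and \(\Lambda\le1\), block \(j\) in (b) can be fitted at cost
\[
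|z_j-\Lambda x_j^*|=|z_j|-\Lambda|x_j^*|.
\]
Groups (c) and (d) cost \(\Lambda(\sum_fm_f+\frac12\|x^*\|_1)\) and \(\Lambda\sum_bt_b\). The total is \(\|z\|_1+H\Lambda\).

Every \(\ell_1\) fit therefore has equality in (8) and (10). Since \(H<Z\), this forces \(\omega_i=r_i\). By (9), the marginal of each statistic under \(\nu_i'\) is nonnegative, and each cell marginal is concentrated at its value for \(x^*\).

A nonnegative measure whose coordinate marginals are point masses is itself a point mass. By induction up the tree, the marginal of \(Y_{b\ell}\) is concentrated at \(Y_{b\ell}(x^*)\). Applying the same fact across lanes, the marginal of \(Q_b\) puts all its mass \(|r_i|\) at \(Q_b(x^*)\).

Thus, for each internal node \(b\), the row of (d) indexed by \(\pm Q_b(x^*)\) has absolute value \(\Lambda t_b\). By (4),
\[
\|u\|_2^2\ge\Lambda^2\sum_bt_b^2\ge cJdN\ge c_1\varepsilon p\log^2p. \qquad ∎
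\]

### 3.5. Proof of Theorem 2.1

Fix \(\zeta\) for which \(\mathcal E\) holds, and fix \(\eta\). We claim that
\[
\liminf_{\mu\to\infty}\ \inf_{\lambda,\hat\beta}\ \mu^{-2}\|X(\hat\beta-\beta)\|_2^2\ge c_1\varepsilon p\log^2p. \tag{11}
\]
Otherwise there is a sequence \(\mu\to\infty\), with associated \(\lambda\) and \(\hat\beta\), along which \(X(\hat\beta-\beta)/\mu\) converges to some \(u\in U\) with \(\|u\|_2^2<c_1\varepsilon p\log^2p\).

Along this sequence, \(\hat\beta_j\) and \(\hat\beta_j^{LS}\) both equal \(\mu^2+O(\mu)\). Hence all \(\hat\beta_j\) are eventually positive, and \(w_j/w_1\to1\). Stationarity in (2) reads
\[
X^T\rho'(y-X\hat\beta)=\lambda w .
\]
Pass to a subsequence along which \(\rho'(y-X\hat\beta)\to\psi\in[-1,1]^n\). Then \(\psi_i=\operatorname{sgn}(\zeta_i-u_i)\) whenever \(\zeta_i\ne u_i\), and \(X^T\psi\) is a multiple of \(\mathbf 1\).

By (7), \(X^Tu_\circ\) is a nonzero multiple of \(\mathbf 1\). So \(\psi\) minus a multiple of \(u_\circ\) is orthogonal to \(U\). In particular, the first \(n_0\) coordinates of \(\psi\) are orthogonal to \(U_0\). This is the optimality condition for the first \(n_0\) coordinates of \(u\) to be an \(\ell_1\) fit in \(U_0\), which contradicts Lemma 3.3.

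Thus (11) holds. Since \(\sigma^2/\mu^2\to\varepsilon\), Fatou's lemma and Lemma 3.2 give the theorem with \(c=c_1/2\). ∎

**Remark 3.** This argument uses only that \(\rho\) is convex and differentiable, with \(\rho'(r)\to\pm1\) as \(r\to\pm\infty\). Theorem 2.1 therefore also holds for the pseudo-Huber and log-cosh losses.

## 4. PROOFS OF THE UPPER BOUNDS

### 4.1. Large fitted values

We use Talagrand's convex distance inequality [13, Theorem 4.1.1]. For \(\xi\) uniform on \(\{\pm1\}^n\) and nonempty \(A\subset\{\pm1\}^n\), it states that
\[
E\exp\big(d_T(\xi,A)^2/4\big)\le\frac1{P(A)},\qquad
d_T(\xi,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\xi'\in A}\sum_{i:\xi_i'\ne\xi_i}\alpha_i. \tag{12}
\]
In the next lemma we allow \(\delta=0\), meaning \(\rho(r)=|r|\).

**Lemma 4.1.** *Fix a subspace \(U\subset\mathbb R^n\), magnitudes \(a_i\ge0\), and a set \(I\) of at most \(m\) rows, where \(m\ge2\). For uniform signs \(\xi\), let \(v=v(\xi)\) minimize \(L_\xi(u)=\sum_i\rho(\xi_ia_i-u_i)\) over \(U\). Put \(W=\sum_i\min(a_i^2,v_i^2)\). Then*
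\[
E\sum_{i\in I}(|v_i|-\delta)_+^2\le C(EW^2)^{1/2}\log^2m .
\]

*Proof.* Let \(M(\xi)=\min_UL_\xi\), an even function of \(\xi\). Since \(\rho\) is even and 1-Lipschitz,
\[
L_{\xi'}(v)-M(\xi)\le2\sum_{i:\xi'_i\ne\xi_i}\min(a_i,|v_i|). \tag{13}
\]
In particular, flipping sign \(i\) increases \(M\) by at most \(2\min(a_i,|v_i|)\). The Efron–Stein inequality [14, Theorem 3.1] gives \(\operatorname{Var}M\le2EW\). If \(\bar M\) is a median of \(M\) and \(D=(M-\bar M)_+\), then
\[
ED^2\le2\operatorname{Var}M\le4EW.
\]

For each \(\xi'\), optimality supplies a vector \(\psi(\xi')\in U^\perp\cap[-1,1]^n\) of subgradients of \(\rho\) at the residuals of a minimizer. We may choose \(\psi(-\xi')=-\psi(\xi')\). For \(|s|\le1\) we have \(\rho(r)\ge sr-\delta s^2/2\), with equality when \(s\) is a subgradient at \(r\). Writing \(\psi'=\psi(\xi')\) and \(r_i=\xi_i'a_i-v_i\), orthogonality gives
\[
L_{\xi'}(v)-M(\xi')=\sum_i\Big[\rho(r_i)-\psi_i'r_i+\tfrac\delta2(\psi_i')^2\Big]. \tag{14}
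\]
Each summand is nonnegative. It is also at least
\[
|r_i|-\psi'_ir_i-\delta/2\ \ge\ (|v_i|-a_i)_+\,(1+\psi_i'\operatorname{sgn}v_i)-\delta/2. \tag{15}
\]

For \(\tau\in\{0,\pm1\}^n\) supported on exactly \(k\) rows of \(I\), define
\[
A_\tau=\{\xi':M(\xi')\ge\bar M,\ \langle\tau,\psi(\xi')\rangle\ge0\}.
\]
Because \(M\) is even and \(\psi\) is odd, \(P(A_\tau)\ge1/4\). Let \(\Delta_k=\max_\tau d_T(\xi,A_\tau)\). By (12), \(E\exp(\Delta_k^2/4)\le4(2m)^k\), and hence
\[
(E\Delta_k^4)^{1/2}\le Ck\log m. \tag{16}
\]

Let \(v_{(k)}\) be the \(k\)-th largest of the \(|v_i|\), \(i\in I\), and suppose it is positive. Take \(\tau\) to be the signs of \(v\) on the corresponding \(k\) largest coordinates. By (13) and the definition of \(d_T\), some \(\xi'\in A_\tau\) satisfies
\[
L_{\xi'}(v)-M(\xi')\le2\sqrt W\Delta_k+D .
\]
By (14), (15) and \(\langle\tau,\psi'\rangle\ge0\), the left side is at least
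\[
\sum_{i:\tau_i\ne0}\big(v_{(k)}-\min(a_i,|v_i|)\big)(1+\tau_i\psi_i')-\frac{k\delta}2\ \ge\ kv_{(k)}-2\sqrt{kW}-\frac{k\delta}2 .
\]
Therefore
\[
(v_{(k)}-\delta)_+\le2\sqrt{W/k}+\frac{2\sqrt W\Delta_k+D}{k},
\]
which also holds when \(v_{(k)}=0\). By (16) and the Cauchy–Schwarz inequality, the expected square of the right side is at most \(C(EW^2)^{1/2}(\log m)/k\). Summing over \(k\le|I|\) proves the lemma. ∎

*Proof of Theorem 2.2.* The vector \(v=X(\hat\beta-\beta)\) minimizes \(\sum_i\rho(e_i-u_i)\) over the column span of \(X\). Condition on \(a_i=|e_i|\) and apply Lemma 4.1 to all rows. Since \(W\le\|e\|_2^2\),
\[
E\sum_i(|v_i|-\delta)_+^2\le C\sigma^2n\log^2n .
\]
Next, \(\min(r^2,\delta^2)\le2\delta\rho(r)\le r^2\). Comparing \(v\) with \(0\) gives \(\sum_i\min((e_i-v_i)^2,\delta^2)\le\|e\|_2^2\), so
\[
\sum_i\min(v_i^2,\delta^2)\le4\|e\|_2^2.
\]
Finally, \(v_i^2\le2(|v_i|-\delta)_+^2+2\min(v_i^2,\delta^2)\). ∎

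### 4.2. Removing the dependence on \(n\)

**Lemma 4.2.** *Let \(\zeta\) have rate \(\varepsilon\in(0,1/2]\), and let \(v\) be an \(\ell_1\) fit of \(\zeta\) in a \(p\)-dimensional subspace \(U\). Put \(\Gamma=\big(E[\|v\|_1^2\mid\operatorname{supp}\zeta]\big)^{1/2}\). Then \(E\Gamma\le C\varepsilon p\) and \(E\Gamma^2\le C\varepsilon p^2\).*

*Proof.* Define
\[
T_\zeta(u)=\sum_i\min\big(1,(\zeta_iu_i)_+\big),\qquad G_A(\zeta)=\max_{u\in U}\big[AT_\zeta(u)-\|u\|_1\big]\ge0 .
\]
We have \(\|\zeta-u\|_1-\|\zeta\|_1=\|u\|_1-2T_\zeta(u)\). Thus \(\|v\|_1\le2T_\zeta(v)\), which implies \(\|v\|_1\le2G_3(\zeta)\).

We first show that
\[
EG_A(\zeta)^2\le Cp^2\qquad\text{if }A\in\{3,12\}\text{ and }A\varepsilon\le3/2. \tag{17}
\]
For fixed \(u\) with \(\|u\|_1\le r\), the mean of \(AT_\zeta(u)\) is at most \(3r/4\). The squared ranges of the summands of \(T_\zeta(u)\) add up to at most \(r\). Hoeffding's inequality gives
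\[
P\big(AT_\zeta(u)>0.8r\big)\le\exp(-cr).
\]
The function \(T_\zeta\) is 1-Lipschitz in \(\ell_1\), and the \(\ell_1\) ball of radius \(r\) in \(U\) has an \(r/240\)-net with at most \(481^p\) points. So \(AT_\zeta\le0.85r\) on that ball, except with probability \(481^p\exp(-cr)\). If this bound holds for every integer \(r\ge r_0\), where \(r_0\ge7\) is an integer, then \(G_A(\zeta)\le r_0\). Hence \(P(G_A>r_0)\le C\,481^p\exp(-cr_0)\), which proves (17).

For \(\varepsilon\ge1/24\), the lemma follows from (17) with \(A=3\). For smaller \(\varepsilon\), put
\[
\bar G(\zeta)=\max_{u\in U}\Big[3\sum_{i\in\operatorname{supp}\zeta}\min(1,|u_i|)-\|u\|_1\Big].
\]
This depends only on the support of \(\zeta\) and dominates \(G_3(\zeta)\), so \(\Gamma\le2\bar G(\zeta)\).

Let \(k=\lfloor1/(12\varepsilon)\rfloor\). Take \(\zeta^+\) of rate \(k\varepsilon\), and assign its nonzero entries independently and uniformly to \(k\) vectors \(\zeta^1,\dots,\zeta^k\). These have disjoint supports, and each has rate \(\varepsilon\). Let \(u^j\) attain \(\bar G(\zeta^j)\), and form \(u=\sum_j\pm u^j\) with fresh independent uniform signs.

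For \(i\in\operatorname{supp}\zeta^j\), we have \(\zeta_i^+u_i\ge|u_i^j|\) with probability at least \(1/4\) over these signs. Also \(\|u\|_1\le\sum_j\|u^j\|_1\). Averaging over the signs gives
\[
\sum_{j=1}^k\bar G(\zeta^j)\le G_{12}(\zeta^+).
\]
The summands are nonnegative, so (17) yields \(kE\bar G\le Cp\) and \(kE\bar G^2\le Cp^2\). Since \(k\ge1/(24\varepsilon)\), the lemma follows. ∎

*Proof of Theorem 2.4.* Write \(e=\mu\zeta+\eta\), and let \(U\) be the column span of \(X\). The set of possible values of \(X(\hat\beta-\beta)/\mu\) does not depend on \(\beta\). Since \(0\le|r|-\rho(r)\le\delta/2\), each such value has \(\ell_1\) norm at most \((2\|e\|_1+n\delta/2)/\mu\). For the same reason, every limit point as \(\mu\to\infty\) is an \(\ell_1\) fit of \(\zeta\) in \(U\).

Let \(v\) be an \(\ell_1\) fit of largest Euclidean norm. By the reverse Fatou lemma and \(\sigma^2/\mu^2\to\varepsilon\), it suffices to prove \(E\|v\|_2^2\le C\varepsilon p\log^2p\).

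Let \(h_i\) be the diagonal entries of the orthogonal projection onto \(U\), and put \(I=\{i:h_i\ge p^{-2}\}\). Since \(\sum_ih_i=p\), we have \(|I|\le p^3\). Apply Lemma 4.1 conditionally on \(a_i=|\zeta_i|\), with \(\delta=0\). Here \(W\le\|v\|_1\), so Lemma 4.2 gives
\[
E\sum_{i\in I}v_i^2\le C\log^2p\;E\Gamma\le C\varepsilon p\log^2p .
\]
For \(i\notin I\), we have \(|v_i|\le\sqrt{h_i}\,\|v\|_2\le\|v\|_1/p\). Hence
\[
E\sum_{i\notin I}v_i^2\le E\Gamma^2/p\le C\varepsilon p. \qquad ∎
\]

## 5. CONCLUSIONS AND DISCUSSIONS

The comparison with least squares in [3] cannot be extended to all designs, even up to a constant factor and even when the normalized Gram matrix is exactly the identity. For \(2p\le n=O(p)\) and symmetric errors of finite variance, the worst risk ratio of the best-tuned Huberized LASSO at a fixed threshold has exact order \(\log^2p\).

The example does not conflict with the fixed-\(p\) theorems of [3], whose design assumption forces all leverages to zero. Most nonzero rows of our design have leverage close to one. The constants are far from optimized, so the example establishes an order of growth and says little about moderate \(p\). It also needs outliers that are large relative to \(\delta\). Some such condition is unavoidable, because \(\delta\to\infty\) with \(\lambda=0\) recovers least squares.

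Our outlier probability \(\varepsilon\) tends to zero as \(p\) grows. We do not know whether the order \(\log^2p\) is attained when \(\varepsilon\) is held fixed.
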